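# Estimating Infection Sources from Partial Timestamps at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how accurately an infection source can be located from the infection times of a set of observers. Tang, Ji and Tay derived the maximum likelihood estimator (MLE) on a tree with Gaussian delays of unknown mean and variance, without an error bound. We determine the minimax error on large trees of bounded degree. If the observers are spaced $\rho$ hops apart, it is of order $\sqrt{\rho\log\rho}$, and an efficient estimator attains it without knowing the start time, the mean delay or the delay distribution. The upper bound holds for all nonnegative delays with exponential tails. For $\mathcal N(\mu,\sigma^2)$ delays it holds when $2\mu^2/\sigma^2>\log b$, where $b$ is the growth rate of the tree. This threshold is sharp, and the MLE misses it by a factor of at least four. We also compute the MLE in linear time, and extend from trees to all graphs the theorem that every source candidate cluster contains a source.

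**Index Terms.** Infection source, infection timestamps, minimax rate, effective resistance, multiple sources.

## I. Introduction

A rumor, a computer worm or a waterborne disease is usually noticed at a few monitored sites, each of which records when it was reached. To trace the outbreak, an investigator needs a guess for its origin and a radius around that guess within which to search. The speed of the infection and the time it began are rarely known. In this paper, we find the smallest search radius that can be guaranteed on trees under these conditions.

### A. Related Works

Source estimation from a snapshot of the infected nodes was initiated in [2]. The timestamp model is due to Pinto, Thiran and Vetterli [3], who found the MLE on trees with known Gaussian delays and reported a linear-time implementation.

Our starting point is the paper of Tang, Ji and Tay [1]. Its Proposition 2 gives the MLE on a tree when the start time and the Gaussian parameters are unknown, using one matrix inversion per candidate source. Its Proposition 4 shows that, on a tree with several sources, each of certain clusters contains a source. The accuracy of the estimators is assessed by simulation, and the extensions to general graphs are heuristic.

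Several other works give guarantees. In [4], the source on a tree is recovered up to indistinguishable nodes when every delay deviates from its mean by less than the reciprocal of the diameter. The paper [5] analyzes the error distribution of an infection-path estimator on trees. Lecomte, Ódor and Thiran [6] determine how many observers identify the source on a path with known Gaussian delays. Their analysis uses the fact that the noise over $\rho$ hops has order $\sqrt\rho$. The paper [7] studies sufficiency and identifiability on trees with known delay laws. To our knowledge, matching upper and lower error bounds over branching trees were not known, even with known parameters.

We borrow several ideas. Thresholds that compare information per edge with the growth of a tree occur in the detection of a hidden trail [8], [9], where all sites are observed. The electrical facts we use are standard [10]. Linear-time evaluation of a Gaussian likelihood on a tree with a fixed root is known in phylogenetics [11].

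### B. Our Contributions

Our main result is that the minimax error on large bounded-degree trees is $\Theta(\sqrt{\rho\log\rho})$ (Theorems 1 and 2). The difficulty is that exponentially many nodes can lie within $\rho$ hops of the source, so a direct union bound gives only $O(\rho)$. We show that only polynomially many of them are statistically close to the source.

In the Gaussian model of [1], we find the threshold for bounded error on every infinite tree of bounded degree (Theorem 3). On the $\Delta$-regular tree with
$$\log(\Delta-1)<2\mu^2/\sigma^2<4\log(\Delta-1),$$
our estimator has bounded error, while the MLE can err by almost the radius of the network. We also reduce the cost of that MLE from one matrix inversion per candidate to $O(|V|)$ operations in total (Proposition 1).

For multiple sources on any graph, we construct disjoint clusters such that a source set can explain the data exactly when it meets every cluster (Theorem 4). On trees these are the clusters of [1].

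Section II sets up the model. Sections III and IV treat one source and several sources, and Section V concludes. Two technical lemmas are proved in Appendix A.

*Notations:* We write $d(u,v)=d_u(v)$ for hop distance. In a tree, $[u,v]$ is the path from $u$ to $v$, and the Gromov product $(u,v)_w$ is the length of $[w,u]\cap[w,v]$. Logarithms are natural.

## II. Problem Formulation

Let $G=(V,E)$ be a finite connected graph with at least one edge. We see the infection times $t_v$ of a nonempty set $\mathcal V$ of $n$ *observers*. Until Section IV, $G$ is a tree and a single source $s$ starts at an unknown time $t_0$, so that
$$t_v=t_0+\sum_{e\in[s,v]}\tau_e .$$
The delays $\tau_e$ are independent and have a common mean $\mu>0$. They need not be identically distributed.

The tree has *growth* $(B,b)$, where $B,b\ge1$, if at most $Bb^j$ nodes lie at distance $j$ from any node, for every $j$. A tree of maximum degree $\Delta\ge2$ has growth $(2,\Delta-1)$.

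**Assumption 1.** The tree has growth $(B,b)$, and for a given $\kappa>0$,
$$\mathbb E\,e^{\lambda(\tau_e/\mu-1)}\le e^{\lambda^2/\kappa}\qquad(e\in E,\ |\lambda|\le\kappa).\tag{1}$$
In addition, either (a) all delays are nonnegative, or (b) $\kappa>\log b$.

Every law with positive mean and exponential tails satisfies (1) for small $\kappa$. Case (a) therefore includes exponential and truncated Gaussian delays on every tree of bounded degree. The law $\mathcal N(\mu,\sigma^2)$ satisfies (1) with $\kappa=2\mu^2/\sigma^2$.

A source outside the subtree spanned by $\mathcal V$ produces the same timestamps as a source at the nearest node of that subtree with a shifted start time. That nearest node is then the object to be estimated, and the rest of the tree can be deleted. This motivates the following definition.

**Definition 1.** The observers have *spacing* at most $\rho$, a positive integer, if for every directed edge $(p,v)$ some observer on the side of $v$ lies within distance $\rho$ of $p$. In particular, all leaves are observed.

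If every node is within $\rho_0$ hops of an observer, the subtree spanned by $\mathcal V$ has spacing at most $2\rho_0+1$. To see this, walk from $p$ through $v$ until reaching a leaf or making $\rho_0+1$ steps, and take the nearest observer.

### A. An Electrical Interpretation

A *flow* is an antisymmetric function on directed edges. Inner products of flows count each undirected edge once. For $f:V\to\mathbb R$, put
$$\nabla f(p,v)=f(v)-f(p),\qquad \mathbf Lf(v)=\sum_{p\sim v}(f(v)-f(p)).$$
Then $\langle\nabla f,\nabla f'\rangle=\sum_v f(v)\mathbf Lf'(v)$.

Let $Hf$ be the harmonic extension of $f$ from the observers: $Hf=f$ on $\mathcal V$ and $\mathbf LHf=0$ elsewhere. Let $\Gamma(u,v)=\Gamma_u(v)$ be the inverse of the submatrix of $\mathbf L$ indexed by $V\setminus\mathcal V$, extended by zero. Then
$$f(u)-Hf(u)=\sum_v\Gamma(u,v)\mathbf Lf(v)=\langle\nabla\Gamma_u,\nabla f\rangle.\tag{2}$$
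If each edge is a unit resistor, $g(u)=\Gamma(u,u)$ is the effective resistance from $u$ to $\mathcal V$.

For a directed edge $(p,v)$, let $r(p,v)\in[0,\infty]$ be the resistance from $v$ to $\mathcal V$ after this edge is deleted. Put $\gamma(p,v)=1/(1+r(p,v))$. For unobserved $v$, the series and parallel laws give
$$\frac1{g(v)}=\sum_{v'\sim v}\gamma(v,v'),\qquad \frac1{r(p,v)}=\sum_{v'\sim v,\ v'\ne p}\gamma(v,v').\tag{3}$$
With edges directed from $w$ to $u$, voltage division gives
$$\Gamma(w,u)=g(w)\prod_{e\in[w,u]}(1-\gamma(e)).\tag{4}$$
Since $\Gamma$ is symmetric, $0\le\Gamma(w,u)\le\min\{g(w),g(u)\}$.

Every flow on a tree is a gradient, and $P\nabla f=\nabla Hf$ defines an orthogonal projection $P$. Let $\chi_{wu}$ be the unit flow along $[w,u]$. Define
$$x_{wu}=P\chi_{wu},\qquad \delta(w,u)=\|x_{wu}\|^2,\qquad a_u=\nabla Hd_u,\qquad y=\nabla Ht,$$
and $\varphi(u)=\sum_v\Gamma(u,v)(\deg v-2)$. The flow $y$ depends only on the observed timestamps, and
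$$\langle\nabla f,x_{wu}\rangle=Hf(u)-Hf(w).$$
The quantity $\delta(w,u)$ measures how well the observers can tell $w$ from $u$.

**Lemma 1.** Let $w,u\in V$.

(i) $Hd_u=d_u+\varphi+2\Gamma_u$ and $a_w-a_u=2x_{wu}$.

(ii) $\delta(w,u)=d(w,u)-g(w)-g(u)+2\Gamma(w,u)\le d(w,u)$, and $\|x_{wu}\|_\infty\le1$.

(iii) If $[w,u]$ and $[w',u']$ are equally directed subpaths of one path, then $\langle x_{wu},x_{w'u'}\rangle\ge0$. Hence $\delta$ does not increase on passing to a subpath.

(iv) If the spacing is at most $\rho$, then $d(w,u)\le\delta(w,u)+\sqrt{2\rho\,\delta(w,u)}$.

*Proof:* (i) Apply (2) to $\mathbf Ld_u(v)=2-\deg v-2\cdot\mathbf 1_{v=u}$. For the second identity, project $\nabla d_w-\nabla d_u=2\chi_{wu}$.

(ii) By (2), $x_{wu}=\chi_{wu}-\nabla\Gamma_u+\nabla\Gamma_w$. Pairing with $\chi_{wu}$ gives the formula, and $\delta\le d$ because $P$ is a projection. On an edge $(p,v)$ directed away from $u$, (3) and (4) give
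$$-\nabla\Gamma_u(p,v)=\Gamma(u,p)\gamma(p,v)\in[0,1].$$
So off $[w,u]$, each value of $x_{wu}$ is a difference of two numbers in $[0,1]$. Along $[w,u]$, it is $1$ minus a sum of two such numbers.

(iii) By bilinearity and symmetry, it suffices to treat an edge $(w,u)$ and an edge $e'$ beyond $u$, directed away from $u$. The inner product is then $x_{wu}(e')=-\nabla(\Gamma_u-\Gamma_w)(e')$. For $v$ on the side of $u$, (4) gives
$$(\Gamma_u-\Gamma_w)(v)=(g(u)-\Gamma(w,u))\prod_{e\in[u,v]}(1-\gamma(e)),$$
which is nonincreasing away from $u$.

(iv) Let $d=d(w,u)>0$. Extend $[w,u]$ by at most $\rho$ edges at each end to a path between two observers. The unit flow $\chi$ on this path satisfies $P\chi=\chi$. Hence $d=\langle x_{wu},\chi\rangle\le\sqrt{\delta(w,u)(d+2\rho)}$. Solving for $d$ proves the claim. ∎

In the probabilistic proofs we rescale time so that $\mu=1$, which does not affect our estimators. Then $\nabla t=\nabla d_s+\zeta$, where $\zeta(e)=\tau_e-1$ on edges directed away from $s$. For a deterministic flow $x$ and real $a$, (1) and Markov's inequality give
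$$\mathbb P(\langle\zeta,x\rangle\ge a)\le e^{-\lambda a+\lambda^2\|x\|^2/\kappa}\qquad(\lambda\ge0,\ \lambda\|x\|_\infty\le\kappa).\tag{5}$$

## III. Single Source Estimation

We first simplify the MLE of [1]. We then describe and analyze our estimator, and finally prove the lower bounds.

### A. The Maximum Likelihood Estimator

For $u\notin\mathcal V$, let $\boldsymbol\Lambda_u=[(v,v')_u]_{v,v'\in\mathcal V}$ be the Gromov matrix. Let $R_u$ be the minimum over $t_0,\mu\in\mathbb R$ of $f^{\top}\boldsymbol\Lambda_u^{-1}f$, where $f=(t_v-t_0-\mu d_u(v))_{v\in\mathcal V}$. By [1, Proposition 2], the Gaussian MLE minimizes $\det(R_u\boldsymbol\Lambda_u/n)$ over $u\notin\mathcal V$.

**Proposition 1.** The MLE minimizes $g(u)R_u^n$. Here $R_u=\|y\|^2-\langle y,a_u\rangle^2/\|a_u\|^2$, with $R_u=\|y\|^2$ if $a_u=0$, and
$$\begin{aligned}
\langle y,a_u\rangle&=\sum_v(2-\deg v)Ht(v)-2Ht(u),\\
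\|a_u\|^2&=|E|-\sum_v(\deg v-2)\varphi(v)-4\varphi(u)-4g(u).
\end{aligned}$$
It can be computed with $O(|V|)$ arithmetic operations and logarithms.

*Proof:* Write $\mathbf L_U$ for the submatrix indexed by $U$. The Gromov matrix of all of $V\setminus\{u\}$ is $\mathbf X\mathbf X^\top$, where $\mathbf X$ is the unitriangular incidence matrix of paths from $u$ against edges. Its inverse is $\mathbf L_{V\setminus\{u\}}$, which therefore has determinant $1$. Put $U=V\setminus\mathcal V$. Jacobi's identity for complementary minors and Cramer's rule give
$$\det\boldsymbol\Lambda_u=\det\mathbf L_{U\setminus\{u\}}=g(u)\det\mathbf L_U .$$

By the Schur complement formula, $f^\top\boldsymbol\Lambda_u^{-1}f$ is the minimum of $\|\nabla F\|^2$ over extensions $F$ of $f$ with $F(u)=0$. Minimizing over $t_0$ removes the constraint at $u$, so $R_u=\min_\mu\|y-\mu a_u\|^2$. The two displayed formulas follow by substituting $\mathbf Ld_u$ and Lemma 1(i) into
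$$\langle y,a_u\rangle=\sum_v Ht(v)\,\mathbf Ld_u(v),\qquad \|a_u\|^2=|E|-\sum_v(d_u-Hd_u)(v)\,\mathbf Ld_u(v).$$

Finally, $Ht$ and $\varphi$ solve linear systems with matrix $\mathbf L_U$, which elimination from the leaves solves in linear time. Two sweeps of (3) give $\gamma$ and $g$. ∎

### B. An Estimator with Optimal Error

In this subsection Assumption 1 holds, and $c,C$ denote positive constants depending only on $(B,b,\kappa)$. In case (a), put $\eta=1/4$. Otherwise, fix $\eta\in(0,1/4]$ with $(1-3\eta)\kappa>\log b$.

The estimator first finds a region of radius $O(\rho+z)$ containing the source, where $z$ is a confidence parameter. Within that region, it moves away from the root for as long as the timestamps indicate that the infection traveled toward the root.

**Algorithm 1: Harmonic Source Localization (HSL).** The input is $G$, the timestamps, a spacing bound $\rho$, and $z\ge1$. Put $\ell=\lceil12(\rho+z)/\eta\rceil$.

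1. If $\mu$ is known, set $\hat\mu=\mu$. Otherwise let $v_1,v_2$ be the ends of a longest path, let $v_*$ be an observer nearest to a middle node of that path, and set
$$\hat\mu=\max_{i=1,2}\frac{t_{v_i}-t_{v_*}}{d(v_*,v_i)}.$$
2. Root $G$ at a fixed node $\omega$. Let $o$ minimize $t_v+(1-\eta)\hat\mu\,d(\omega,v)$ over $v\in\mathcal V$. Let $o'$ be the ancestor $\ell$ steps above $o$, or $\omega$ if there is none.
3. Let $G'$ be the subtree spanned by the observers within $3\ell$ of $o'$, rooted at $o'$. Compute all quantities of Section II-A in $G'$. A pair $(w,u)$, with $w$ a proper ancestor of $u$, *passes* if
$$\langle y-\hat\mu a_u,\,x_{wu}\rangle\le\hat\mu\,(\eta\,\delta(w,u)+4z).\tag{6}$$
4. Output a node $\hat s$ of $G'$ farthest from $o'$ such that every pair on $[o',\hat s]$ passes.

We analyze the steps in order.

**Lemma 2.** Suppose the spacing is at most $\rho$ and the diameter is $D\ge4\rho+2$. For $0<\theta\le1$,
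$$\mathbb P\big(|\hat\mu/\mu-1|>8\rho/D+\theta\big)\le4e^{-\kappa\theta^2D/16}.$$

*Proof:* We have $d(v_*,v_i)\ge(D-1)/2-\rho\ge D/4$. The $i$th ratio in step 1 has mean $1-2(s,v_i)_{v_*}/d(v_*,v_i)\le1$. In a tree,
$$\min_i\,(s,v_i)_{v_*}\le(v_1,v_2)_{v_*}\le\rho,$$
so one of the two means is at least $1-8\rho/D$. Now apply (5) to $\pm\chi_{v_*v_i}$ with $\lambda=\kappa\theta/2$. ∎

The next lemma needs no spacing condition.

**Lemma 3.** Outside an event of probability $Ce^{-cz}$, the following holds for all $\beta\in[1-2\eta,1-\eta/2]$. Every minimizer $o$ of $F(v)=t_v+\beta\mu\,d(\omega,v)$ over $\mathcal V$ satisfies
$$d(s,o)\le12(d(s,\mathcal V)+z)/\eta .$$

*Proof:* For $u\in V$, let $w$ be the last common ancestor of $u$ and $s$. Put $i=d(s,w)$ and $j=d(w,u)$. We claim that, outside an event of probability $Ce^{-cz}$, every $u$ satisfies
$$t_w-t_s\ge(1-\eta/8)i-z,\qquad t_u-t_w\ge-(1-3\eta)j-\eta i/8-z .$$
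Each $i$ determines $w$. By (5) with $\lambda=\eta\kappa/16$, the first inequality fails with probability at most $e^{-\lambda(\eta i/16+z)}$, which is summable over $i$.

The second inequality always holds in case (a). In case (b), (5) with $\lambda=\kappa$ bounds its failure probability by $e^{-\kappa((1-3\eta)j+\eta i/8+z)}$. At most $Bb^j$ nodes have a given $(i,j)$, so the choice of $\eta$ makes these bounds summable. This proves the claim.

It follows that $F(u)-F(s)\ge\eta\,d(s,u)/4-2z$ for all $u$. Let $v$ be an observer nearest to $s$. By (5), $t_v-t_s\le2d(s,v)+z$ except with probability $e^{-\kappa z}$. Then
$$F(o)-F(s)\le F(v)-F(s)\le3d(s,v)+z,$$
and the lemma follows. ∎

**Lemma 4.** The tree $G'$ contains every node within $2\ell$ of $o'$. Its diameter is at most $6\ell$ and its spacing is at most $2\rho$.

*Proof:* Every unobserved node lies between two observers within $\rho\le\ell$ of it, which gives the first claim. The diameter bound is immediate.

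Let $(p,v)$ be an edge of $G'$. If it points away from $o'$, its far side contains an observer within $3\ell$ of $o'$. The observer on that side nearest to $p$ is then also within $3\ell$ of $o'$. If it points toward $o'$, walk $\min\{\rho,d(p,o')\}$ steps from $p$ toward $o'$ and apply Definition 1 to the last edge. The resulting observer is within $2\rho$ of $p$ and within $3\ell$ of $o'$. ∎

Two further lemmas, proved in Appendix A, control step 4. Both concern a tree whose leaves are all observed. Fix $M\ge2$, and call a node *low* if $g(v)\le M$ and *high* otherwise. The constants in these two lemmas may also depend on $M$.

The first lemma counts the nodes that are hard to tell from a given one. Its dependence on the diameter is polynomial, because heavy branching creates many routes to the observers and so lowers the resistance.

**Lemma 5.** Suppose the diameter is at most $D$, and put $\Delta=Bb$. Let $w$ be a node and $k\ge1$ an integer.

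(i) The number of $u$ with $\delta(w,u)\le k$ and at most $m$ low nodes on $[w,u]$ is at most
$$W_m=2D^{18}e^{10k/M}\big(\Delta(2M+1)\big)^m .$$

(ii) The number of $u$ with $\delta(w,u)\le k$ is at most $CD^{37}e^{20k/M}b^k$.

With $\mu=1$, Lemma 1(i) shows that the ideal version of the statistic in (6) is
$$Q(w,u):=\langle y-a_u,x_{wu}\rangle=2\langle x_{su},x_{wu}\rangle+\langle\zeta,x_{wu}\rangle.\tag{7}$$
Let $\mathcal E(w,u)$ be the event that $Q(v,v')\le2\eta\,\delta(v,v')+9z$ whenever $v$ precedes $v'$ on $[w,u]$.

**Lemma 6.** In case (a), suppose that $w\in[s,u]$ and that $[w,u]$ has $m$ low nodes, where $\lfloor m/2\rfloor\ge16M+36z$. Then $\mathbb P(\mathcal E(w,u))\le e^{-cm^2}$.

We can now prove the main result.

**Theorem 1.** Under Assumption 1, there are constants $K_0,K$ depending only on $(B,b,\kappa)$ with the following property. Let the spacing be at most $\rho$, let $0<\varepsilon<1/2$, and put $Z=\log(2\rho/\varepsilon)$. Suppose that $\mu$ is known or that $G$ has diameter at least $K(\rho^2+Z)$. Then, for every source and start time, HSL with $z=K_0Z$ satisfies
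$$\mathbb P\Big(d(\hat s,s)>K\big(\sqrt{\rho Z}+Z\big)\Big)\le\varepsilon .$$
It uses $O(|V|(\rho+Z))$ arithmetic operations.

*Proof:* The constants $c,C,K_1$ below do not depend on $K_0$.

*Step 1: The region contains the source.* If $\mu$ is unknown, apply Lemma 2 with $\theta=z/(12\ell)$. We have $\ell^2/z\le C(\rho^2+z)$. So if $K$ is large in terms of $K_0$, then $8\rho/D\le\theta$ and $\kappa\theta^2D/16\ge z$. Together with Lemma 3, this shows that outside an event of probability $Ce^{-cz}$,
$$|\hat\mu-1|\le\frac z{6\ell}\le\frac\eta2,\qquad d(o,s)\le\ell.\tag{8}$$

On (8), $o'$ is an ancestor of $s$ within distance $2\ell$, and $s\in G'$. There are at most $2\ell+1$ such ancestors. We fix one of them, so that $G'$ is deterministic, bound unconditional probabilities, and take a union bound at the end.

By the maximum principle,
$$|\langle a_u,x_{wu}\rangle|=|Hd_u(u)-Hd_u(w)|\le6\ell .$$
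On (8), the left side of (6) is therefore within $z$ of $Q(w,u)$. Since $1/2\le\hat\mu\le2$, a pair passes if $Q\le\eta\delta/2+z$, and it passes only if $Q\le2\eta\delta+9z$.

*Step 2: The source is accepted.* If $w$ precedes $u$ on $[o',s]$, then $\langle x_{su},x_{wu}\rangle\le0$ by Lemma 1(iii). By (7) and (5) with $\lambda=\eta\kappa/2$,
$$\mathbb P\big(Q(w,u)>\eta\delta(w,u)/2+z\big)\le e^{-\eta\kappa z/2}.$$
There are at most $(2\ell+1)^2$ such pairs.

*Step 3: Wrong branches are rejected.* Fix $w\in[o',s]$ and consider nodes $u$ with $w\in[s,u]$. Lemma 1(iii) gives $\langle x_{su},x_{wu}\rangle\ge\delta(w,u)$. By (7) and (5) with $\lambda=\kappa$,
$$\mathbb P(\mathcal E(w,u))\le e^{9\kappa z-(1-2\eta)\kappa\delta(w,u)}.\tag{9}$$
Let $\Sigma_k$ be the sum of $\mathbb P(\mathcal E(w,u))$ over those $u$ with $k-1<\delta(w,u)\le k$. We claim that, for a large enough constant $K_1$,
$$\Sigma_k\le C\ell^{37}e^{9\kappa z-ck}\qquad(k>K_1z).\tag{10}$$

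In case (b), choose $M$ with $20/M\le\eta\kappa/2$. Then (10) follows from (9), Lemma 5(ii) and $\log b<(1-3\eta)\kappa$.

In case (a), choose $M$ with $10/M\le\kappa/8$, and then $\alpha>0$ with $\alpha\log(\Delta(2M+1))\le\kappa/8$. By (9) and Lemma 5(i), paths with at most $\alpha k$ low nodes contribute at most $C\ell^{18}e^{9\kappa z-\kappa k/4}$. If $K_1$ is large, Lemma 6 applies to all other paths. By Lemma 5(ii), they contribute at most $C\ell^{37}e^{Ck-c\alpha^2k^2}$. This proves (10).

*Step 4: Conclusion.* Increase $K_1$ so that the sum of (10) over $k>K_1z$ is at most $C\ell^{37}e^{-z}$. Summing over $w$ and $o'$, the exceptional events of Steps 1 to 3 have total probability at most $C\ell^{39}e^{-cz}$. Since $\ell\le C\rho z$, this is at most $\varepsilon$ when $K_0$ is large.

Outside these events, all pairs on $[o',s]$ pass, so $\hat s$ is at least as far from $o'$ as $s$ is. If $w$ is their last common ancestor in $G'$, then $d(s,\hat s)\le2d(w,\hat s)$. Also $\mathcal E(w,\hat s)$ holds, so $\delta(w,\hat s)\le K_1z$ by Step 3. Lemmas 1(iv) and 4 give
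$$d(s,\hat s)\le2K_1z+4\sqrt{K_1\rho z}.$$

As in Proposition 1, $Ht$, $\varphi$, $g$ and $\gamma$ take linear time. By (4) and Lemma 1(i) and (ii), each of the $O(|V|\ell)$ tests then takes constant time. ∎

### C. Optimality

The lower bounds allow the estimator to know the delay law, but not $t_0$. It suffices to prove them for randomized estimators that use only differences of timestamps. Indeed, let $t_0$ be uniform on $[-J,J]$ and let $J\to\infty$. For each source, the timestamp of a fixed observer is then, up to vanishing total variation, uniform on $[-J,J]$ and independent of the differences.

**Theorem 2.** Fix $b>1$. Let the delays be i.i.d. with a density, a positive mean and a finite third absolute moment. There is $c>0$ such that, for all large $\rho$, there are trees of growth $(6,b)$, spacing at most $\rho$ and arbitrarily large diameter on which
$$\inf_{\hat s}\,\sup_{s,t_0}\ \mathbb P\big(d(\hat s,s)>c\sqrt{\rho\log\rho}\big)\ge1-o(1)\qquad(\rho\to\infty).$$

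*Proof:* Take a complete binary tree with $m=2^k$ leaves, where $k=\lfloor\frac14\log_2\rho\rfloor$. Subdivide each edge into $q=\lceil\log2/\log b\rceil$ edges, and call the result the hub. Attach a leg of $L=\lfloor\rho/2\rfloor$ edges to each leaf, and a path of any length to the root. Observe the far end of each leg, the root, and the whole attached path.

At most $3\cdot2^{\lceil i/q\rceil}\le6b^i$ nodes lie at distance $i$ from any node. The spacing is at most $kq+L\le\rho$.

Put $j=\lfloor c\sqrt{\rho\log\rho}\rfloor$, and place the source $j$ steps down a uniformly chosen leg. An estimate with error at most $j$ identifies this leg. Differences along the attached path are independent of the leg and of the other delays. So only the $m$ differences between the leg ends and the root matter.

For a leg without the source, this difference is a sum of $L$ delays plus a hub term. For the source's leg, it is a sum of $L-j$ delays, minus a sum of $j$ delays, plus a hub term. Each hub term is a signed sum of $kq$ hub delays, and the hub terms are independent of the leg delays.

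A sum of $N$ i.i.d. variables with a density and a finite third absolute moment is within $O(N^{-1/2})$, in total variation, of the Gaussian with the same mean and variance [12], [13]. Replacing all leg sums by Gaussians therefore costs $O(m\rho^{-1/2}+j^{-1/2})$. Deleting the hub terms then costs $O(mkq\,\rho^{-1/2})$. Both costs tend to zero.

After standardizing, we are left with $m$ independent unit-variance Gaussians. One has mean $-2j\mu/(\sigma\sqrt L)$, where $\sigma^2$ is the delay variance, and the others have mean zero. For small $c$, the shift has size at most $\sqrt{\log m}$. The Bayes rule selects the smallest coordinate. The minimum of the unshifted coordinates is $-(1+o(1))\sqrt{2\log m}$ in probability, so this rule succeeds with probability $o(1)$. ∎

We next show that condition (b) of Assumption 1 is sharp. For an infinite tree $\mathcal T$ of bounded degree, let $n_j$ be the largest number of nodes at distance $j$ from one node. Since $n_{i+j}\le n_in_j$, the limit $b_*=\lim n_j^{1/j}$ exists, and $n_j\ge b_*^j$.

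**Theorem 3.** Let the delays be i.i.d. $\mathcal N(\mu,\sigma^2)$, and put $\kappa=2\mu^2/\sigma^2$.

(i) Suppose $\kappa>\log b_*$, and fix $\rho_0$ and $\varepsilon$. Consider finite subtrees of $\mathcal T$ in which every node is within $\rho_0$ hops of an observer. With probability at least $1-\varepsilon$, the source can be located within a distance that does not depend on the subtree. Of the diffusion parameters, only a lower bound on $\kappa$ exceeding $\log b_*$ is needed.

(ii) Suppose $\kappa<\log b_*$. There are $c>0$ and balls of radius $j$ in $\mathcal T$ on which every estimator, for some source and start time, errs by more than $cj$ with probability $1-o(1)$ as $j\to\infty$. This holds even if all nodes are observed.

(iii) Suppose $\mathcal T$ is $\Delta$-regular and $\kappa<4\log(\Delta-1)$. Take a ball of radius $j$ with the source at its center. Observe all nodes except the center and those at depth $j-1$. Then the MLE of [1] has error $j-1$ with probability $1-o(1)$.

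*Proof:* (i) For every $b>b_*$, the tree has growth $(B,b)$ for some $B$. Choose $b$ with $\log b$ below the given bound on $\kappa$. Apply Theorem 1, with $\rho=2\rho_0+1$, to the subtree spanned by the observers. The source is within $\rho_0$ of this subtree. If the diameter condition fails, every estimate has bounded error.

(ii) Choose a center $v$ with at least $b_*^j$ nodes $u$ at distance $j$. Under source $u$, the data $\nabla t$ have law $\mathbb P_u=\mathcal N(\nabla d_u,(2/\kappa)I)$, and $\log(d\mathbb P_u/d\mathbb P_v)$ has law $\mathcal N(\kappa j,2\kappa j)$.

Let $\Delta$ be the maximum degree. Put $a=(\log b_*-\kappa)/3$ and $k=\lfloor aj/\log\Delta\rfloor$. Then
$$\mathbb P_u(d(\hat s,u)\le k)\le e^{(\kappa+a)j}\,\mathbb P_v(d(\hat s,u)\le k)+e^{-a^2j/(4\kappa)} .$$
The probabilities on the right sum over $u$ to at most $\Delta^{k+1}$. The average of the left side is therefore at most $\Delta e^{-aj}+e^{-a^2j/(4\kappa)}=o(1)$.

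(iii) For $j\ge3$, every unobserved node has $g=1/\Delta$. By Proposition 1, it suffices to find $u$ at depth $j-1$ with $R_u<R_s$.

Choose $u$ at that depth minimizing $\langle\zeta,\chi_{su}\rangle$. In a branching random walk with $\Delta-1$ children and i.i.d. $\mathcal N(0,\sigma^2)$ steps, the minimum in generation $j$, divided by $j$, converges almost surely to $-\sigma\sqrt{2\log(\Delta-1)}$ [14]. Here $\sigma^2=2/\kappa$, so this limit is $-\nu$ for some $\nu>1$.

The flows $x=x_{su}$ and $\chi_{su}$ differ only on the $2\Delta$ edges at $s$ and $u$, by $1/\Delta$ on each. Also $\max_e|\zeta(e)|=O(\sqrt j)$ with probability $1-o(1)$. Hence $\langle\zeta,x\rangle/j\to-\nu$ in probability.

The fitted mean at $s$ is $\tilde\mu=1+X/\|a_s\|$, where $X=\langle\zeta,a_s\rangle/\|a_s\|\sim\mathcal N(0,\sigma^2)$. Since $|a_s(e)|=1$ on every edge with both ends observed, $\|a_s\|\to\infty$ and $\tilde\mu\to1$ in probability. Using $a_u=a_s-2x$ and $\|x\|^2\le j$, we obtain, when $\tilde\mu>0$,
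$$R_u-R_s\le\|y-\tilde\mu a_u\|^2-\|y-\tilde\mu a_s\|^2\le4\tilde\mu\big(\langle\zeta,x\rangle+|X|\sqrt j+\tilde\mu j\big).$$
The right side is negative with probability $1-o(1)$. ∎

## IV. Multiple Sources Estimation

Now let $G$ be any connected graph with arbitrary positive delays. Each source $s$ in an unknown set $S$ has its own start time $t_0(s)$, and
$$t_v=\min_{s\in S}\big(t_0(s)+d_\tau(s,v)\big),$$
where $d_\tau$ is distance weighted by the delays. We assume that the observed timestamps are distinct.

The clusters of [1] are guaranteed to contain sources on trees, and its authors note that their extension to general graphs can lose this property. We work instead with the components of $G-\mathcal V$, which were used for one source on a tree in [7].

**Definition 2.** Two distinct observers are *linked* if some path joins them with no observer in its interior. An observer $\xi$ is a *local minimum* if it is earlier than every observer linked to it. Its cluster $A_\xi$ consists of $\xi$ and all components of $G-\mathcal V$ adjacent to $\xi$. A set $S$ is *feasible* if it produces the observed timestamps for some start times and positive delays.

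**Theorem 4.** Let $\xi_1,\dots,\xi_l$ be the local minima.

(i) The clusters $A_{\xi_i}$ are disjoint and can be found in $O(|V|+|E|)$ time.

(ii) A set $S$ is feasible if and only if it meets every $A_{\xi_i}$. Thus every cluster contains a true source, and $l$ is the least number of sources that can explain the data.

(iii) On a tree, these are the clusters of the Multiple Sources Reduction algorithm of [1].

*Proof:* For a component $U$ of $G-\mathcal V$, let $v_U$ be its earliest adjacent observer.

(i) An observer $\xi$ is a local minimum exactly when it precedes its observed neighbors and equals $v_U$ for every adjacent component $U$. This gives both claims.

(ii) Suppose $S$ is feasible, and follow an infection path backward from $\xi_i$ to a source. The first other observer on this path would be linked to $\xi_i$ and earlier than it. So there is none, and the source lies in $A_{\xi_i}$.

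Conversely, suppose $S$ meets every cluster. We extend the timestamps to each component $U$ by assigning strictly increasing values in a breadth-first order.

- If $U$ meets $S$, start at a node of $S$ and use values below all observed timestamps.
- Otherwise, start at a neighbor of $v_U$ and use values above $t_{v_U}$ but below every later observed timestamp.

Every unobserved node outside $S$ now has an earlier neighbor. The same holds for an observer $v\notin S$. If $v$ is a local minimum, an adjacent component meets $S$. If not, either $v$ has an earlier observed neighbor, or $v$ is adjacent to a component $U$ with $t_{v_U}<t_v$.

Set $\tau_{uv}=|t_u-t_v|>0$ and $t_0(s)=t_s$. By the triangle inequality, no node $v$ is reached before $t_v$. Following earlier neighbors from $v$ leads to $S$ along a path that attains $t_v$. Hence $S$ is feasible.

(iii) The algorithm of [1] repeatedly selects the earliest uncovered observer $\xi$. It outputs $\xi$ together with its adjacent components, and covers each observer $v$ for which the observed timestamps increase along $[\xi,v]$. A local minimum can be covered only by itself, so it is selected.

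Any other observer $v$ has an earlier linked observer $v'$, which is covered by some $\xi$ before $v$ could be selected. Since $t_v>t_{v'}$, we have $v\notin[\xi,v']$. Every observer before $v$ on $[\xi,v]$ lies on $[\xi,v']$. So $\xi$ also covers $v$, and $v$ is never selected. ∎

## V. Conclusion

On large trees of bounded degree, timestamps at spacing $\rho$ locate a source within order $\sqrt{\rho\log\rho}$ hops, and not knowing the diffusion parameters costs at most a constant factor in the worst case. For Gaussian delays, bounded error has the sharp threshold $2\mu^2/\sigma^2=\log b_*$, which maximum likelihood does not attain. On arbitrary graphs, the local minima of the timestamps describe all feasible source sets.

Our single source bounds are limited to trees. We have not treated equality in the threshold, and we do not know whether diameter of order $\rho^2$ is necessary when $\mu$ is unknown.

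## Appendix A: Proofs of Lemmas 5 and 6

*Proof of Lemma 5:* (i) Suppose $\delta(w,u)\le k$, and let $v^*$ minimize $g$ on $[w,u]$. By Lemma 1(ii) and (iii), every $v\in[w,u]$ satisfies $d(v,v^*)\le k+2g(v)$. A node at distance $i>2k$ from $v^*$ therefore has $g\ge i/4$. There are at most $4k+1\le5k$ other nodes on the path, so
$$\sum_{v\in[w,u]\text{ high}}\frac1{g(v)}\le\frac{5k}M+8\log D .$$
Since $1-a\ge e^{-2a}$ for $0\le a\le1/2$,
$$\prod_{v\in[w,u]\text{ high}}\Big(1-\frac1{g(v)}\Big)\ge e^{-10k/M}D^{-16}.\tag{11}$$

We need two lower bounds on $\gamma$. First, $\gamma\ge1/D$ on every edge, because all leaves are observed. Second, $\gamma(p,v)\ge1/(2M+1)$ if $p$ is high and $v$ is low. To see this, put $r=r(p,v)$ and $\bar r=r(v,p)$. Then
$$g(v)=\frac{r(1+\bar r)}{1+r+\bar r},\qquad g(p)=\frac{\bar r(1+r)}{1+r+\bar r}.$$
Thus $g(p)>g(v)$ forces $\bar r>r$, and so $r\le2g(v)\le2M$.

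Run a non-backtracking random walk from $w$ until no edge is available. At a low node it picks an available edge uniformly, so each has probability at least $1/\Delta$. At a high node it picks an available edge with probability proportional to $\gamma$.

Let $v_i,\dots,v_j$ be consecutive high nodes of $[w,u]$, followed by $v_{j+1}\in[w,u]$. Let $S_h$ be the sum of $\gamma$ over the edges available at $v_h$. High nodes are unobserved, so (3) gives $S_i\le1/g(v_i)\le1$. For $i<h\le j$, it gives
$$\frac{\gamma(v_{h-1},v_h)}{S_h}=1-\gamma(v_{h-1},v_h)\ge1-\frac1{g(v_{h-1})}.$$
Having reached $v_i$, the walk therefore continues to $v_{j+1}$ with probability
$$\prod_{h=i}^j\frac{\gamma(v_h,v_{h+1})}{S_h}\ge\gamma(v_j,v_{j+1})\prod_{h=i}^{j}\Big(1-\frac1{g(v_h)}\Big).$$

Apply this to the maximal runs of high nodes in $[w,u]\setminus\{u\}$. Every run except possibly the last is followed by a low node. If the path has at most $m$ low nodes, (11) shows that the walk visits $u$ with probability at least
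$$e^{-10k/M}D^{-17}\big(\Delta(2M+1)\big)^{-m}.$$
The walk visits at most $2D$ nodes, which proves (i).

(ii) At most $W_0$ of the paths have no low node. For any other path, let $p$ and $p'$ be its first and last low nodes. By (i) and Lemma 1(iii), there are at most $W_1$ choices of $p$, and at most $W_1$ choices of $u$ given $p'$. By Lemma 1(ii) and (iii), $d(p,p')\le k+2M$, so there are at most $2DBb^{k+2M}$ choices of $p'$ given $p$. The total is at most $W_0+2DBb^{k+2M}W_1^2$. ∎

*Proof of Lemma 6:* Let $p_1,\dots,p_m$ be the low nodes in order. Put $j=\lfloor m/2\rfloor$ and $N(p)=\langle\zeta,\nabla\Gamma_p\rangle$. By (2) and Lemma 1(i),
$$H(t-d_{v'})(p)=t_p-d(v',p)-N(p)+2\big(\Gamma(s,p)-\Gamma(v',p)\big).$$
The last term has absolute value at most $2g(p)$. Since the delays are nonnegative, $t$ is nondecreasing along $[w,u]$. So for low nodes $v$ preceding $v'$,
$$Q(v,v')\ge d(v,v')-4M-N(v')+N(v).$$
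Recall that $\eta=1/4$ and $\delta\le d$. On $\mathcal E(w,u)$, each $i\le j$ then satisfies
$$N(p_{i+j})-N(p_i)\ge j/2-4M-9z\ge j/4 .$$
Summing gives
$$\langle\zeta,\nabla\psi\rangle\ge j^2/4,\qquad\text{where }\ \psi=\sum_{i=1}^j(\Gamma_{p_{i+j}}-\Gamma_{p_i}).\tag{12}$$

We now bound $\psi$. Let $p$ be a low node with neighbors $v,v'$ on the path. If $p$ is observed, then $r(v,p)=0$. Otherwise (3) gives
$$\frac1{r(v,p)}+\frac1{r(v',p)}\ge\frac1{g(p)}\ge\frac1M .$$
In either case, one of the two path edges entering $p$ has $1-\gamma\le q:=2M/(2M+1)$. Multiplying (4) in the two directions gives
$$\Gamma(p_i,p_h)^2\le M^2q^{|i-h|-1}.$$

Hence $\sum_i\Gamma(p_i,p_h)\le\Theta$ for every $h$, where $\Theta$ depends only on $M$. The function $\sum_i\Gamma_{p_i}$ vanishes on $\mathcal V$ and is harmonic at all other nodes except the $p_i$. By the maximum principle, $|\psi|\le\Theta$ everywhere. Thus $\|\nabla\psi\|_\infty\le2\Theta$, and by (2),
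$$\|\nabla\psi\|^2=\sum_{i=1}^j\big(\psi(p_{i+j})-\psi(p_i)\big)\le2j\Theta .$$
By (5) with $\lambda=\kappa/(2\Theta)$, event (12) has probability at most $e^{-\kappa(j^2-4j)/(8\Theta)}$. Since $j\ge8$, this is at most $e^{-cm^2}$. ∎
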